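\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ddgap}{\textup{D-DGap}}
\newcommand{\Gap}{\textup{Gap}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Memory Lower Bounds for Non-Stationary\\ Online Convex-Concave Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

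\begin{document}
\maketitle

\begin{abstract}
In Online Convex-Concave Optimization, a single algorithm can attain both the minimax dynamic duality gap (D-DGap) and a bound proportional to the error of a predictor. In a nearly periodic environment, the natural predictor is the payoff function seen $K$ rounds earlier. We determine how much of these past payoffs has to be remembered. In dimension $n$, either guarantee alone needs only $\widetilde O(Kn)$ bits, and so do both together when there is one player. With two players, horizon $T$ and $K=T^c$ for a fixed $c\in(0,1)$, we prove that both together need $T^{\Theta(n)}$ bits. For bi-affine games the requirement is $\widetilde\Theta(Kn^2)$ bits. We also find the best dimension-free rate under polynomial memory. If the prediction bound is kept, the D-DGap against comparators of path length $P$ rises from $\sqrt{(1+P)T}$ to $\sqrt{K(1+P)T}$, up to logarithmic factors and the trivial cap $T$. This holds for every $P$, including $P=0$. The lower bounds allow randomization and unrestricted access to the current payoff, and the matching algorithms are deterministic.
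\end{abstract}

\section{Introduction}

In Online Convex Optimization~\citep[OCO,][]{zinkevich}, a player commits to a point $x_t$ and then learns a convex loss $\ell_t$. Its dynamic regret $\sum_t(\ell_t(x_t)-\ell_t(u_t))$ against comparators of path length $P_T$ can be kept at $O(\sqrt{(1+P_T)T})$ by the ADER algorithm, and this rate is optimal~\citep{ader}. Smaller regret is possible when the losses change slowly or can be predicted~\citep{rakhlin,campolongo}.

In Online Convex-Concave Optimization (OCCO), a minimizing player and a maximizing player commit to $(x_t,y_t)$ and then learn a convex-concave payoff $f_t$. \citet{meng} measure their performance by the \emph{dynamic duality gap}
\[
\ddgap\,(u_{1:T},v_{1:T})=\sum_{t=1}^T\Bigl(f_t(x_t,v_t)-f_t(u_t,y_t)\Bigr).
\]
Their modular algorithm integrates a pair of ADER algorithms with a predictor $h_t$ of $f_t$ and obtains the better of the two guarantees. To exploit periodicity, they use lagged predictors $h_t=f_{t-K}$. For such a predictor their bound reads
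\begin{equation}\label{eq:source}
\ddgap\le\widetilde O\Bigl(\min\Bigl\{K+V_T,\ \sqrt{(1+P_T)T}\Bigr\}\Bigr),
\qquad V_T=\sum_{t=K+1}^T\rho(f_t,f_{t-K}),
\end{equation}
where $\rho$ is the uniform distance.

This algorithm keeps the last $K$ payoff functions in full, although neither half of \eqref{eq:source} calls for it. The first half is attained by replaying the saddle point of $f_{t-K}$, which means storing $K$ points. The second is attained by the ADER pair, which stores $O(\log T)$ points. We ask whether the combination can be made equally compact. The answer is negative, and it has three parts.
\begin{itemize}
\item \emph{Memory needed for both bounds.} The guarantee \eqref{eq:source} requires memory exponential in the dimension. It requires quadratic memory per stored round even for bi-affine games (Theorem~\ref{thm:memory}). No such cost arises in OCO. Table~\ref{tab:main} summarizes the comparison.
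\item \emph{Keeping the prediction bound.} An algorithm with polynomial memory that keeps the first half of \eqref{eq:source} loses a factor $\sqrt K$ in the second half, up to logarithms, for every path length $P\le T/K$ (Theorem~\ref{thm:rate}). An algorithm with $\widetilde O(Kn)$ bits loses no more than this (Theorem~\ref{thm:upper}).
\item \emph{Keeping the minimax bound.} An algorithm with subexponential memory that keeps the second half of \eqref{eq:source} has cumulative duality gap $\Omega(T)$ on some sequence with $V_T=\widetilde O(T/\sqrt K)$ (Theorem~\ref{thm:linear}). On this sequence the predictor gains it at most a constant factor over arbitrary play.
\end{itemize}

\begin{table}[t]
\centering
\caption{Bits of memory for the bounds in \eqref{eq:source}, in the worst case over feasible sets of total dimension $n\ge32$. Here $K=T^c$ for a fixed $c\in(0,1)$, and $T$ is large.}
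\label{tab:main}
\smallskip
\begin{tabular}{lcc}
\toprule
Payoffs & Either bound alone & Both bounds\\
\midrule
Separable (including OCO) & $\widetilde O(Kn)$ & $\widetilde O(Kn)$\\
Bi-affine & $\widetilde O(Kn)$ & $\widetilde\Theta(Kn^2)$\\
Convex-concave & $\widetilde O(Kn)$ & $T^{\Theta(n)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical Challenges}
Each guarantee is cheap by itself, so a hard instance must play one against the other. We use the Lagrangian of a convex program whose constraints encode a lookup table and repeat with period $K$. A small linear objective selects one entry of the table, and it is redrawn after the table was last seen. Ignoring the objective violates the minimax bound. Following it without knowing the entry violates the constraints, and hence the prediction bound.

Two difficulties remain. First, the summands of the D-DGap can be negative, so the $y$-player might cancel the losses of the $x$-player. We make every such attempt cost much more in duality gap than it earns. Second, the objective has to change in every period, even when the comparator may not move. We spread the objectives over orthogonal blocks, so that one comparator is optimal for many periods.

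\paragraph{Related Work}
Time-varying zero-sum games were studied by \citet{cardoso}, and periodic ones by \citet{fiez}. \citet{zhang22} gave one algorithm that controls static regret, duality gap and dynamic Nash equilibrium regret together, and \citet{vyas} study further performance measures. The closest work is \citet{meng}, whose guarantee is the subject of this paper. Its one-player counterpart, which combines a path-length bound with a temporal-variability bound, is due to \citet{campolongo}. These works do not restrict memory.

Memory lower bounds are known for convex optimization with a first-order oracle. Following a question of \citet{woodworth}, \citet{marsden} showed that optimal query complexity needs superlinear memory. \citet{blanchard} raised this to nearly quadratic memory for deterministic algorithms, and \citet{menart} did so for randomized algorithms at polynomially small accuracy. Those bounds cannot exceed $\widetilde O(n^2)$, which suffices for cutting-plane methods. For prediction with $n$ experts, memory-regret trade-offs were obtained by \citet{srinivas}, \citet{pengzhang} and \citet{pengrubinstein}, and there $\widetilde O(n)$ bits always suffice. \citet{mikkelsen} proved advice lower bounds, linear in the horizon, for a fixed repeated matrix game. We know of no earlier memory lower bound for OCCO, and of none exponential in the dimension for full-information OCO or OCCO.

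Our information argument is the standard one for the one-way Index problem~\citep{kremer,nayak}. The new part is the game that turns it into a conflict between the two halves of \eqref{eq:source}. The matching algorithms use three known ideas: the two-by-two mixing of \citet{meng}, an asymmetric weight update in the spirit of \citet{evendar} and \citet{sani}, and the interleaving of independent copies from delayed prediction~\citep{weinberger}.

\section{Preliminaries}

Norms of vectors are Euclidean, $\Ball^m$ is the unit ball of $\R^m$, and $c_+$ is the coordinatewise positive part of $c$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$. Numerical constants are not optimized.

By a volume comparison, any subset of the unit ball of a $d$-dimensional normed space contains a $(1/T)$-net of itself with at most $(3T)^d$ elements. To \emph{round} a point is to replace it by a nearest element of a fixed such net. The result can be stored in $O(d\log T)$ bits.

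Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in bits. We need one standard consequence of Pinsker's inequality.

\begin{lemma}\label{lem:entropy}
Let $\sigma\in\{\pm1\}^L$ be random with $\mathsf H(\sigma)\ge L-1$, let $W$ be any random variable, and let $\mu=\E[\sigma\mid W]$. Then $\E\norm{\mu}^2\le2\,(1+\mathsf I(\sigma;W))$.
\end{lemma}
\begin{proof}
By Pinsker's inequality, a random sign with mean $s$ has entropy at most $1-s^2/2$. Hence
$L-1-\mathsf I(\sigma;W)\le\mathsf H(\sigma\mid W)\le\sum_l\mathsf H(\sigma_l\mid W)\le L-\E\norm{\mu}^2/2$.
\end{proof}

\section{Main Results}

We begin with the memory model. We then construct the hard instances, derive the three lower bounds, and give the algorithms that match them. Proofs not given here are in Appendix~\ref{app:proofs}.

\subsection{Problem Formalization}

Fix a horizon $T\ge2$ and a lag $1\le K\le T$. In round $t$ the players choose $z_t=(x_t,y_t)\in X\times Y$ and then observe the whole function $f_t$. We normalize the usual boundedness conditions as follows.

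\begin{assumption}\label{ass:sets}
The sets $X\subset\Ball^{n_x}$ and $Y\subset\Ball^{n_y}$ are compact and convex and contain $0$. The total dimension is $n=n_x+n_y$.
\end{assumption}

\begin{assumption}\label{ass:payoffs}
Each payoff $f\colon X\times Y\to[-1,1]$ is convex in $x$, concave in $y$, and $1$-Lipschitz in each of $x$ and $y$.
\end{assumption}

A payoff is \emph{separable} if it has the form $\ell(x)-\ell'(y)$. The case $Y=\{0\}$ is OCO. A payoff is \emph{bi-affine} if it is the sum of a bilinear form and an affine function. We write
\begin{align*}
\rho(f,h)&=\max_{X\times Y}|f-h|,&
P_T&=\sum_{t=2}^T\bigl(\norm{u_t-u_{t-1}}+\norm{v_t-v_{t-1}}\bigr),\\
\gap_f(x,y)&=\max_{v\in Y}f(x,v)-\min_{u\in X}f(u,y),&
\Gap_T&=\sum_{t=1}^T\gap_{f_t}(z_t),
\end{align*}
and define $V_T$ as in \eqref{eq:source}. Note that $0\le\gap_f\le2$, and that $\Gap_T$ is the maximum of the D-DGap over all comparator sequences.

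\begin{definition}[Memory-Bounded Algorithm]
An \emph{$S$-bit algorithm} has a state $s_t\in\{0,1\}^S$, a fixed initial state, and a random tape $\omega$ independent of the payoffs. It evolves by
\[
z_t=\mathrm{Play}_t(s_t,\omega),\qquad s_{t+1}=\mathrm{Update}_t(s_t,f_t,\omega).
\]
The two maps are arbitrary and may depend on $X$, $Y$, $T$ and $K$.
\end{definition}

Thus the players share their state, and only the information carried from one round to the next is charged. For $A,B\ge1$, consider the two guarantees
\begin{align}
\E\,\Gap_T&\le A\,(K+V_T),\label{eq:pred}\\
\E\,\ddgap\,(u_{1:T},v_{1:T})&\le B\sqrt{(1+P_T)T}.\label{eq:adapt}
\end{align}
An algorithm \emph{satisfies} one of them if the inequality holds for all payoff and comparator sequences fixed in advance. For a deterministic algorithm, \eqref{eq:source} says exactly that both hold with polylogarithmic $A$ and $B$.

\subsection{Hard Instances}

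The building block is a random convex map whose value at a random point is hard to guess from a short summary of the map.

\begin{definition}[Table]\label{def:table}
Let $0<\alpha\le1$. An \emph{$(m,p,\alpha,N)$-table} consists of a random unit vector $\theta\in\R^m$ and an independent random map $\Phi=(\varphi^+,\varphi^-)\colon\Ball^m\to\R^p\times\R^p$, both finitely supported, with the following properties.
\begin{enumerate}[label=(T\arabic*),itemsep=0pt,leftmargin=3em]
\item Every coordinate of $\Phi$ is convex, $\Phi$ is $1$-Lipschitz, and $\norm{\Phi}\le1$.
\item For all $\Phi$ and $\theta$ in the supports, $\varphi^-(\theta)=-\varphi^+(\theta)$ and $\norm{\varphi^+(\theta)}=\alpha$.
\item If $(\Phi,W)$ is independent of $\theta$, then every function $\xi(W,\theta)$ with values in $\Ball^p$ satisfies
\[
\E\ip{\xi(W,\theta)}{\varphi^+(\theta)}\le\alpha\sqrt{(1+\mathsf I(\Phi;W))/N}.
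\]
\end{enumerate}
\end{definition}

\begin{lemma}[Existence of Tables]\label{lem:tables}
Let $m\ge2$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item For every $0<\delta\le1/2$ there is an $(m,1,\delta^2/16,\delta^{1-m}/2)$-table whose maps have Lipschitz gradients.
\item There is an $(m,m,1/12,m^2/2)$-table whose maps are linear.
\end{enumerate}
\end{lemma}

The first table stores one sign at each point of a spherical code. The second stores a sign matrix.

We now turn a table into a game. For an integer path budget $P\ge0$, put
\begin{equation}\label{eq:J}
J=\Bigl\lceil\frac{T}{K(1+P)}\Bigr\rceil,\qquad \Lambda=\frac{T}{\sqrt J},\qquad r=\frac1{2\sqrt J}.
\end{equation}
Then $\Lambda$ is within a factor $\sqrt2$ of $\min\{T,\sqrt{K(1+P)T}\}$. The feasible sets are
\begin{align*}
X&=\bigl\{(rw_1,\dots,rw_J,b)\ :\ w_l\in\Ball^m,\ b\in(\R^p)^J,\ \norm{b}\le\tfrac12\bigr\},\\
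Y&=\bigl\{y=(y^+,y^-)\in(\R_+^p)^J\times(\R_+^p)^J\ :\ \norm{y}\le\tfrac12\bigr\}.
\end{align*}
They satisfy Assumption~\ref{ass:sets} with $n=J(m+3p)$. Any larger $n$ is obtained by appending zero coordinates.

Draw maps $\Phi_1,\dots,\Phi_K$ and targets $\theta_1,\theta_2,\dots$ from the table, all independently. Write
\[
t=(i-1)K+k,\quad 1\le k\le K,\qquad\qquad i=i_0+j,\quad J\mid i_0,\quad 1\le j\le J.
\]
Here $i$ is the \emph{period}, $k$ is the position within it, and $j$ is the \emph{active block}. Given $0<\varepsilon\le1/4$ and $0<g\le1/2$, the payoff and the comparator of round $t$ are
\begin{align}
f_t(x,y)&=\varepsilon r\bigl(1-\ip{\theta_i}{w_j}\bigr)
+\sum_{l=1}^J\Bigl(\ip{y_l^+}{gr\varphi_k^+(w_l)-b_l}+\ip{y_l^-}{gr\varphi_k^-(w_l)+b_l}\Bigr),\label{eq:game}\\
u_t&=(r\theta_{i_0+1},\dots,r\theta_{i_0+J},0),\qquad v_t=0.\label{eq:comparator}
\end{align}
The first term of \eqref{eq:game} asks for $w_j=\theta_i$. At that point, by (T2), the constraints attached to $y_j^\pm$ ask for $b_j=gr\varphi_k^+(\theta_i)$.

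\begin{lemma}[Properties of the Instance]\label{lem:instance}
The payoffs \eqref{eq:game} satisfy Assumption~\ref{ass:payoffs} and $V_T\le\varepsilon\Lambda$. The comparators \eqref{eq:comparator} satisfy $P_T\le P$.
\end{lemma}

With either table of Lemma~\ref{lem:tables} the payoffs have Lipschitz gradients, as \citet{meng} require of predictors. With the linear table they are bi-affine.

Let $w$, $b$ and $y^\pm$ now denote the components of the action $z_t$, and define
\[
d_t=\norm{w_j-\theta_i},\qquad
e_t=\Bigl\lVert\frac{b_j}{gr}-\varphi_k^+(\theta_i)\Bigr\rVert,\qquad
\Delta_t=y^+-y^-.
\]
These are the distance from the target, the error in recalling the table entry, and the net multiplier.

\begin{lemma}[One Round]\label{lem:round}
Every action satisfies
\begin{gather}
f_t(x_t,v_t)\ge\frac{\varepsilon r}{2}\,d_t^2,\qquad\qquad
f_t(u_t,y_t)=gr\sum_{l=1}^J\ip{\Delta_{t,l}}{\varphi_k^+(\theta_{i_0+l})}\le\frac{g\alpha}{2}\norm{\Delta_t},\label{eq:round1}\\
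\gap_{f_t}(z_t)\ge\frac{gr}{2}\,(e_t-d_t)+\frac14\norm{\Delta_t}.\label{eq:round2}
\end{gather}
\end{lemma}
\begin{proof}
Since $\norm{w_j}\le1=\norm{\theta_i}$, we have $d_t^2\le2(1-\ip{\theta_i}{w_j})$, which gives the first inequality. At $u_t$ the first term of \eqref{eq:game} vanishes. The rest of \eqref{eq:round1} then follows from (T2), the Cauchy--Schwarz inequality and $r\sqrt J=1/2$.

For \eqref{eq:round2}, replace the last component of $u_t$ by $\Delta_t/(2\norm{\Delta_t})$, or keep it at $0$ if $\Delta_t=0$. This lowers the payoff by $\norm{\Delta_t}/2$, so
\[
\min_u f_t(u,y_t)\le\frac{g\alpha-1}{2}\norm{\Delta_t}\le-\frac14\norm{\Delta_t}.
\]
Next put $c(w)=gr\Phi_k(w)+(-b_j,b_j)$. Maximizing over multipliers supported on block $j$ gives $\max_vf_t(x_t,v)\ge\norm{c(w_j)_+}/2$. By (T2), the two halves of $c(\theta_i)$ are negatives of each other, so $\norm{c(\theta_i)_+}=gr\,e_t$. By (T1), $\norm{c(w_j)-c(\theta_i)}\le gr\,d_t$. Hence $\norm{c(w_j)_+}\ge gr(e_t-d_t)$.
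\end{proof}

The memory restriction enters only through the next lemma.

\begin{lemma}[Limited Recall]\label{lem:recall}
Run an $S$-bit algorithm on \eqref{eq:game}, and let $\kappa=\sqrt{(1+2S/K)/N}$. Then
\[
\sum_{t=1}^T\E\,e_t\ge(1-\kappa)\,\alpha T,
\qquad
\sum_{t=1}^T\E\ip{\Delta_{t,j}}{\varphi_k^+(\theta_i)}\le\frac{\kappa\alpha T}{2}.
\]
\end{lemma}
\begin{proof}
Fix a period $i$ and let $s$ be the state at its start. For its $k$-th round $t$, put $W_t=(\omega,s,\Phi_1,\dots,\Phi_{k-1})$. The earlier payoffs of this period are determined by $\theta_i$ and $\Phi_1,\dots,\Phi_{k-1}$, so $z_t$ is a function of $(W_t,\theta_i)$. No payoff before this period involves $\theta_i$, so $(\Phi_k,W_t)$ is independent of $\theta_i$.

Let $I_t=\mathsf I(\Phi_k;W_t)$. Since $\Phi_k$ is independent of $(\omega,\Phi_{1:k-1})$, we have $I_t=\mathsf I(\Phi_k;s\mid\omega,\Phi_{1:k-1})$. By the chain rule, these terms sum over the period to at most $\mathsf H(s)\le S$. There are at most $2T/K$ periods. The numbers $\kappa_t=\sqrt{(1+I_t)/N}$ therefore satisfy $\sum_t\kappa_t\le\kappa T$, by the Cauchy--Schwarz inequality.

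Write $a_t=\varphi_k^+(\theta_i)$, and let $\alpha\xi_t$ be the projection of $b_j/(gr)$ onto $\alpha\Ball^p$. As $\norm{a_t}=\alpha$,
\[
e_t\ge\norm{a_t-\alpha\xi_t}\ge\ip{a_t-\alpha\xi_t}{a_t/\alpha}=\alpha-\ip{\xi_t}{a_t}.
\]
Property (T3) gives $\E\,e_t\ge\alpha(1-\kappa_t)$, and the first claim follows. Since $y^\pm\ge0$, we have $\norm{\Delta_t}\le\norm{y_t}\le1/2$. Applying (T3) to $2\Delta_{t,j}$ gives the second claim.
\end{proof}

\subsection{Lower Bounds}

For small $g$, a multiplier earns little in \eqref{eq:round1} compared with what it costs in \eqref{eq:round2}. This yields a trade-off between the two performance measures.

\begin{proposition}[Trade-Off]\label{prop:tradeoff}
Take a table with $N\ge32$, and let $0<V\le\Lambda/4$. On the instance with $\varepsilon=V/\Lambda$ and $g=\sqrt{\varepsilon/2}$, we have $V_T\le V$ and $P_T\le P$, and every algorithm with $S\le KN/64$ bits satisfies
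\begin{equation}\label{eq:tradeoff}
\E\,\ddgap\,(u_{1:T},v_{1:T})+\alpha\sqrt{\frac{2V}{\Lambda}}\;\E\,\Gap_T\ \ge\ \frac{\alpha^2V}{8}.
\end{equation}
If the algorithm also satisfies \eqref{eq:pred} and $K\le V\le2^{-11}\alpha^2\Lambda/A^2$, then its expected D-DGap is at least $\alpha^2V/16$ on some realization of the instance.
\end{proposition}
\begin{proof}
Combine \eqref{eq:round1} with $2g\alpha$ times \eqref{eq:round2}. The terms in $\norm{\Delta_t}$ cancel. Since $\varepsilon=2g^2$,
\[
f_t(x_t,v_t)-f_t(u_t,y_t)+2g\alpha\gap_{f_t}(z_t)
\ge g^2r\bigl(d_t^2-\alpha d_t+\alpha e_t\bigr)\ge g^2r\alpha\Bigl(e_t-\frac\alpha4\Bigr).
\]
The hypotheses give $\kappa\le1/4$. By Lemma~\ref{lem:recall}, the expected sum of the right-hand side is at least $g^2r\alpha^2T/2=\alpha^2V/8$. As $2g=\sqrt{2V/\Lambda}$, this proves \eqref{eq:tradeoff}.

Under the additional hypotheses, $\E\,\Gap_T\le2AV$ and $\sqrt{2V/\Lambda}\le\alpha/(32A)$. The second term of \eqref{eq:tradeoff} is then at most $\alpha^2V/16$, so the first is at least $\alpha^2V/16$. Some realization attains this average.
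\end{proof}

\begin{theorem}[D-DGap Lower Bound under Limited Memory]\label{thm:rate}
Let $P\ge0$ and $m\ge8$ be integers, define $J$ and $\Lambda$ by \eqref{eq:J}, and let $K\le V\le2^{-23}\Lambda/A^2$. There are feasible sets of total dimension $n=J(m+3)$ with the following property. Every algorithm with $S\le K2^{m-8}$ bits that satisfies \eqref{eq:pred} has
\[
\E\,\ddgap\,(u_{1:T},v_{1:T})\ge2^{-16}\,V
\]
for some payoffs with $V_T\le V$ and some comparators with $P_T\le P$. The same holds within the class of bi-affine payoffs, with $n=4Jm$ and $S\le Km^2/128$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:tradeoff} to Lemma~\ref{lem:tables}(a) with $\delta=1/2$, where $\alpha=2^{-6}$ and $N=2^{m-2}$. For bi-affine payoffs use Lemma~\ref{lem:tables}(b).
\end{proof}

The largest permitted $V$ gives a lower bound of order $\min\{T,\sqrt{K(1+P)T}\}/A^2$, which for large $K$ is incompatible with \eqref{eq:adapt}. Using one block and a finer table turns this into a bound on memory.

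\begin{theorem}[Memory Lower Bound]\label{thm:memory}
Let $n\ge32$, and suppose that
\[
Q:=\frac1{A^2}\min\Bigl\{\frac{\sqrt K}{B},\ \frac TK\Bigr\}\ge2^{40}.
\]
There are feasible sets of total dimension $n$ on which every $S$-bit algorithm satisfying both \eqref{eq:pred} and \eqref{eq:adapt} has
\[
S>\frac K{128}\Bigl(\frac{Q^{1/8}}{16}\Bigr)^{n-4}\ge K\,2^{n-11}.
\]
Within the class of bi-affine payoffs, the corresponding bound is $S>K\lfloor n/4\rfloor^2/128$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:tables}(a) with $m=n-3$ and $\delta=16\,Q^{-1/8}\le1/2$. For bi-affine payoffs use Lemma~\ref{lem:tables}(b) with $m=\lfloor n/4\rfloor$. In both cases $\alpha^4Q\ge2^{16}$ and $N\ge32$, and the claim is that $S>KN/64$. Suppose otherwise.

Take $P=\lceil T/K\rceil-1$, so that $J=1$, $\Lambda=T$ and $1+P\le2T/K$. Put $V=2^{-11}\alpha^2T/A^2$. Then $V\ge2^{-11}\alpha^2QK\ge K$. Proposition~\ref{prop:tradeoff} gives an instance with $P_T\le P$ and
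\[
\E\,\ddgap\ge\frac{\alpha^4T}{2^{15}A^2}\ge\frac{2T}{QA^2}\ge\frac{2BT}{\sqrt K}>B\sqrt{(1+P)T}.
\]
This contradicts \eqref{eq:adapt}.
\end{proof}

We next keep \eqref{eq:adapt} and ask what remains of \eqref{eq:pred}. Here we take $g$ constant. The $y$-player is then held back by not knowing which multiplier would help.

\begin{theorem}[Linear Duality Gap]\label{thm:linear}
Let $n\ge32$, $K\ge2^{38}B^2$ and $K+S\le2^n$. There are feasible sets of total dimension $n$ on which every $S$-bit algorithm satisfying \eqref{eq:adapt} has
\[
\E\,\Gap_T\ge2^{-12}\,T\qquad\text{for some payoffs with}\qquad V_T\le2^{17}BT/\sqrt K.
\]
The same holds within the class of bi-affine payoffs if $K+S\le n^2$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:tables}(a) with $m=n-3$ and $\delta=1/2$, so that $\alpha=2^{-6}$ and $N=2^{n-5}$. For bi-affine payoffs use Lemma~\ref{lem:tables}(b) with $m=\lfloor n/4\rfloor$, so that $\alpha=1/12$ and $N\ge n^2/128$. Take $P=\lceil T/K\rceil-1$, which gives $J=1$ and $r=1/2$, and set
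\[
g=\frac12,\qquad\varepsilon=\frac{24B}{\alpha^2\sqrt K}\le\frac14.
\]
Then $V_T\le\varepsilon T\le2^{17}BT/\sqrt K$. In both cases $K+2S\le144B^2N/\alpha^2$, which is equivalent to $\kappa\le\alpha\varepsilon/2$.

With $a_t=\varphi_k^+(\theta_i)$, Lemma~\ref{lem:round} gives
\begin{align*}
f_t(x_t,v_t)-f_t(u_t,y_t)+4\alpha\varepsilon\gap_{f_t}(z_t)
&\ge\frac\varepsilon4\bigl(d_t^2-2\alpha d_t+2\alpha e_t\bigr)-\frac14\ip{\Delta_t}{a_t}\\
&\ge\frac{\varepsilon\alpha}4\,(2e_t-\alpha)-\frac14\ip{\Delta_t}{a_t}.
\end{align*}
Sum over $t$ and apply both parts of Lemma~\ref{lem:recall}. Since $\varepsilon\alpha\le1/4$,
\[
\E\,\ddgap+4\alpha\varepsilon\,\E\,\Gap_T
\ge T\Bigl(\frac{\varepsilon\alpha^2}4-\frac{\kappa\varepsilon\alpha^2}2-\frac{\kappa\alpha}8\Bigr)
\ge T\Bigl(\frac{\varepsilon\alpha^2}4-\frac{\kappa\alpha}4\Bigr)\ge\frac{\varepsilon\alpha^2T}8.
\]
By \eqref{eq:adapt}, $\E\,\ddgap\le BT\sqrt{2/K}\le\varepsilon\alpha^2T/16$. Hence $\E\,\Gap_T\ge\alpha T/64$, and some realization attains this average.
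\end{proof}

\begin{remark}[External Predictors]\label{rem:external}
The same proof shows that general predictors cannot be compressed in advance. Take $K=T$, so that there is one period and the comparator is static. Let $h_t$ be \eqref{eq:game} without its first term. Then $h_{1:T}$ is independent of $\theta_1$, and $\sum_t\rho(f_t,h_t)\le2^{17}B\sqrt T$. Consider an algorithm with unlimited memory that receives $h_{1:T}$ only through an $S$-bit summary prepared before the game. Lemma~\ref{lem:recall} holds with this summary in place of $s$. So if $n\ge32$, $T\ge2^{38}B^2$ and $T+S\le2^n$, then an expected D-DGap of at most $B\sqrt T$ against static comparators forces $\E\,\Gap_T\ge2^{-12}T$.
\end{remark}

\subsection{Matching Algorithms}

To match the lower bounds we need an integration scheme that works in finite precision and can discard the predictor once the action is chosen. We start from a rounded version of ADER.

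\begin{lemma}[ADER in Finite Precision]\label{lem:ader}
Let $U\subset\Ball^d$ be compact and convex. There is a deterministic OCO algorithm on $U$ with $O(d\log^2(2T))$ bits whose dynamic regret, over at most $T$ convex $1$-Lipschitz losses, is $O(\sqrt{(1+P)T})$ against every comparator sequence of path length $P$.
\end{lemma}

Algorithm~\ref{alg:main} mixes two such learners with a \emph{proposal} $\widehat z_t=(\widehat x_t,\widehat y_t)$. We say that the proposal \emph{has error} $\tau_t\ge0$ if, in the notation of the algorithm,
\begin{equation}\label{eq:error}
\nu_t+q_t\gap_{f_t}(z_t)\le q_t\tau_t.
\end{equation}

\begin{algorithm}[t]
\caption{Integration with a Single Weight}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $q_1=1$, and the learners of Lemma~\ref{lem:ader} on $X$ and on $Y$
\For{$t=1,\dots,T$}
\State Read $\overline z_t=(\overline x_t,\overline y_t)$ from the learners and set $\lambda_t=q_t/(1+q_t)$
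\State Obtain a proposal $\widehat z_t$, play $z_t=(1-\lambda_t)\overline z_t+\lambda_t\widehat z_t$, and observe $f_t$
\State Set $\nu_t=f_t(x_t,\overline y_t)-f_t(\overline x_t,y_t)$ and $q_{t+1}=\lceil T(q_t-\nu_t/8)\rceil/T$
\State Give the losses $f_t(\,\cdot\,,y_t)$ and $-f_t(x_t,\,\cdot\,)$ to the two learners
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Performance of Algorithm~\ref{alg:main}]\label{prop:integration}
Apart from the proposals, Algorithm~\ref{alg:main} uses $O(n\log^2(2T))$ bits. If the proposals have errors $\tau_t$, then
\[
\Gap_T\le4\sum_t\tau_t+16\ln(T+2),\qquad
\ddgap\,(u_{1:T},v_{1:T})\le O\bigl(\sqrt{(1+P_T)T}\bigr).
\]
Both bounds remain valid if play stops before round $T$.
\end{proposition}

\begin{lemma}[Proposals]\label{lem:proposals}
Let $h$ satisfy Assumption~\ref{ass:payoffs}.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item Every proposal has error $6$.
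\item Rounding both components of a saddle point of
\[
H(x,y)=\lambda_t(1-\lambda_t)\bigl(h(x,\overline y_t)+h(\overline x_t,y)\bigr)+\lambda_t^2\,h(x,y)
\]
gives a proposal with error $4\rho(f_t,h)+2/T$.
\item If $f_t$ is separable, rounding both components of a saddle point of $h$ gives a proposal with error $2\rho(f_t,h)+2/T$.
\end{enumerate}
\end{lemma}

The difference between (b) and (c) explains Table~\ref{tab:main}. The proposal in (c) can be computed as soon as $h$ is seen. The proposal in (b) depends on $\overline z_t$ and $\lambda_t$. One must therefore either keep $h$ until they are known, or fix them $K$ rounds early.

\begin{theorem}[Matching Upper Bounds]\label{thm:upper}
Under Assumptions~\ref{ass:sets} and~\ref{ass:payoffs}, deterministic algorithms achieve the following for all comparator sequences, without knowing $V_T$ or $P_T$.
\begin{enumerate}[label=\textup{(\alph*)}]
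\item With $O(Kn\log^2T)$ bits,
\[
\ddgap\le O\Bigl(\min\Bigl\{K\log T+V_T,\ \sqrt{K(1+P_T)T}\Bigr\}\Bigr).
\]
\item With $\widetilde O(Kn)$ bits for separable payoffs, $\widetilde O(Kn^2)$ bits for bi-affine payoffs, and $T^{O(n)}$ bits in general,
\[
\ddgap\le O\Bigl(\min\Bigl\{K+\log T+V_T,\ \sqrt{(1+P_T)T}\Bigr\}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In the first $K$ rounds we always propose $0$, which has error $6$.

(a) Run one copy of Algorithm~\ref{alg:main} on each residue class modulo $K$, with horizon $T'=\lceil T/K\rceil$ in place of $T$. After processing $f_t$, a copy knows the values $\overline z$ and $\lambda$ that it will use in round $t+K$. It computes the proposal of Lemma~\ref{lem:proposals}(b) with $h=f_t$, stores it, and discards $f_t$. Summing Proposition~\ref{prop:integration} over the copies gives $\Gap_T\le16V_T+O(K\log T)$. Each subsequence of the comparators has path length at most $P_T$. Hence the D-DGap is also $O(K\sqrt{(1+P_T)T'})=O(\sqrt{K(1+P_T)T})$.

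(b) Run a single copy. For separable payoffs, store rounded saddle points of the last $K$ payoffs and use Lemma~\ref{lem:proposals}(c). In the other cases, store a payoff within distance $5/T$ of each of the last $K$ payoffs and use Lemma~\ref{lem:proposals}(b). Proposition~\ref{prop:integration} gives the bound, and it remains to count bits.

The bi-affine payoffs lie in the unit ball, for the uniform norm, of a space of dimension at most $(n+1)^2$. Rounding one of them takes $O(n^2\log T)$ bits. For a general payoff, record its values on the product of the nets of $X$ and $Y$, each to the nearest multiple of $1/T$. This takes $O((3T)^n\log T)$ bits. Two payoffs with the same record are within distance $5/T$, so a record can be decoded as any fixed payoff that satisfies Assumption~\ref{ass:payoffs} and produces it.
\end{proof}

\subsection{Tightness and Scope}

Either guarantee alone is cheap. Two learners from Lemma~\ref{lem:ader} satisfy \eqref{eq:adapt} with $\widetilde O(n)$ bits. Playing a rounded saddle point of $f_{t-K}$ gives $\Gap_T\le2(K+V_T+1)$ with $\widetilde O(Kn)$ bits. This is the first column of Table~\ref{tab:main}. If $K=T^c$ and $A,B$ are polylogarithmic, then $Q=T^{\Omega(1)}$, and Theorems~\ref{thm:memory} and~\ref{thm:upper}(b) give the second column.

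For the rate, let $A$ be a large enough multiple of $\log T$ that the algorithm of Theorem~\ref{thm:upper}(a) satisfies \eqref{eq:pred}. Suppose that $T/K\ge2^{47}A^4$, which ensures $K\le2^{-23}\Lambda/A^2$ for every $P$. Take the feasible sets of Theorem~\ref{thm:rate} and any memory budget between that of Theorem~\ref{thm:upper}(a) and $K2^{m-8}$. A budget polynomial in $n$ and $T$ is already below $K2^{m-8}$ for some $m=O(\log T)$. For every $V\ge K$, the two theorems give
\[
\inf_{\substack{S\text{-bit algorithms}\\ \text{satisfying \eqref{eq:pred}}}}\ \ \sup_{V_T\le V,\ P_T\le P}\E\,\ddgap
=\widetilde\Theta\Bigl(\min\Bigl\{V,\ \sqrt{K(1+P)T},\ T\Bigr\}\Bigr).
\]
With unlimited memory, Theorem~\ref{thm:upper}(b) removes the factor $K$ under the square root.

The payoffs behind the exponential bound have exponentially long descriptions. This is unavoidable, since an algorithm can always store $K$ descriptions. In both tables of Lemma~\ref{lem:tables}, a map is specified by $\lceil2N\rceil$ signs, and the memory bound is $KN/64$. On these instances, therefore, an algorithm with both guarantees can save only a constant factor over storing the $K$ maps verbatim.

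\section{Conclusion}

The minimax bound and the prediction bound of \citet{meng} can each be met by storing a short list of points, but meeting both requires storing entire payoff functions. With polynomial memory, the best dimension-free guarantee that keeps the prediction bound is worse by a factor $\sqrt K$, up to logarithms. The obstruction comes from the coupling between the players and is absent for separable payoffs.

Two questions remain open. Our rates are tight for polylogarithmic $A$, and we do not know the optimal trade-off when $A$ grows as a power of $K$. Also, the lower bound for static comparators uses dimension at least $T/K$, and a smaller loss may be possible for such comparators in low dimension.

\appendix
\section{Supplementary Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:tables}}
\begin{proof}
(a) A maximal $\delta$-separated subset of $\Ball^{m-1}$ has at least $\delta^{1-m}$ points, by volume. Keep $L=\lceil\delta^{1-m}\rceil$ of them and lift them to the upper unit hemisphere of $\R^m$. Lifting does not decrease distances. We obtain a set $\Theta$ of $L$ unit vectors whose pairwise inner products are at most $1-\beta$, where $\beta=\delta^2/2$.

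Let $\theta$ be uniform on $\Theta$ and let $\sigma$ be uniform on $\{\pm1\}^\Theta$. Define
\begin{align*}
C^\pm&=\bigl\{w\in\R^m:\ip{\vartheta}{w}\le1-\beta\ \text{ for all }\vartheta\in\Theta\text{ with }\sigma_\vartheta=\pm1\bigr\},\\
\varphi^\pm(w)&=\frac{\dist(w,C^\pm)^2}{4\beta}-\frac\beta8.
\end{align*}
The sets $C^\pm$ are closed and convex, so the functions $\varphi^\pm$ are convex with Lipschitz gradients. Both sets contain $(1-\beta)\Ball^m$, so $\dist(w,C^\pm)\le\beta$ on $\Ball^m$. Hence $|\varphi^\pm|\le\beta/8$ and $\norm{\nabla\varphi^\pm}\le1/2$ on $\Ball^m$, which proves (T1).

If $\sigma_\vartheta=1$, then $\dist(\vartheta,C^+)=\beta$, and $\vartheta\in C^-$ by the bound on inner products. The case $\sigma_\vartheta=-1$ is symmetric. Thus $\varphi^\pm(\vartheta)=\pm\alpha\sigma_\vartheta$ with $\alpha=\beta/8=\delta^2/16$. This proves (T2) and shows that $\Phi$ and $\sigma$ determine each other.

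For (T3), let $\mu=\E[\sigma\mid W]$. By the independence of $\theta$ and Lemma~\ref{lem:entropy},
\[
\E\bigl[\xi(W,\theta)\,\varphi^+(\theta)\bigr]
=\frac\alpha L\sum_{\vartheta\in\Theta}\E\bigl[\xi(W,\vartheta)\,\mu_\vartheta\bigr]
\le\alpha\sqrt{\frac{\E\norm{\mu}^2}{L}}
\le\alpha\sqrt{\frac{2(1+\mathsf I(\Phi;W))}{L}}.
\]

(b) At least half of all $m\times m$ sign matrices have operator norm at most $8\sqrt m$. Indeed, the operator norm of $\sigma$ is at most twice the maximum of $\ip{u}{\sigma v}$ over pairs from a $(1/4)$-net of the sphere with at most $9^m$ points. For uniform signs, Hoeffding's inequality shows that this maximum exceeds $4\sqrt m$ with probability at most $81^me^{-8m}<1/2$.

Let $\sigma$ be uniform on these matrices, so that $\mathsf H(\sigma)\ge m^2-1$. Let $\theta$ be a uniformly random standard basis vector, and put
\[
\varphi^\pm(w)=\pm\frac{\sigma w}{12\sqrt m}.
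\]
The linear map $\Phi$ has operator norm at most $8\sqrt2/12<1$, which gives (T1). Every column of $\sigma$ has norm $\sqrt m$, which gives (T2) with $\alpha=1/12$. Let $\mu_1,\dots,\mu_m$ be the columns of $\E[\sigma\mid W]$. By Lemma~\ref{lem:entropy},
\[
\E\ip{\xi(W,\theta)}{\varphi^+(\theta)}
\le\frac{\alpha}{m^{3/2}}\sum_{l=1}^m\E\norm{\mu_l}
\le\frac\alpha m\Bigl(\sum_{l=1}^m\E\norm{\mu_l}^2\Bigr)^{1/2}
\le\alpha\sqrt{\frac{2(1+\mathsf I(\Phi;W))}{m^2}}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:instance}}
\begin{proof}
The payoff is affine in $y$. It is convex in $x$ because $y\ge0$ and the coordinates of $\Phi_k$ are convex. Its gradient in $y$ has norm at most $gr\sqrt J+\sqrt2\norm{b}\le1/4+\sqrt2/2<1$. The first term of \eqref{eq:game} lies in $[0,2\varepsilon r]$, so $|f_t|\le2\varepsilon r+1/2\le1$.

As a function of $x$, the first term is $\varepsilon$-Lipschitz. With $y_l=(y_l^+,y_l^-)$, property (T1) gives
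\[
\Bigl|\sum_l gr\ip{y_l}{\Phi_k(w_l)-\Phi_k(w_l')}\Bigr|
\le g\sum_l\norm{y_l}\,\norm{rw_l-rw_l'}\le\frac g2\norm{x-x'}.
\]
The remaining term is $-\ip{y^+-y^-}{b}$, and $\norm{y^+-y^-}\le1/2$. The Lipschitz constant in $x$ is thus at most $\varepsilon+g/2+1/2\le1$.

The payoffs $f_t$ and $f_{t-K}$ differ only in their first terms, so $V_T\le2\varepsilon rT=\varepsilon\Lambda$. The comparator is constant on consecutive groups of $KJ$ rounds, and $KJ(1+P)\ge T$. It therefore moves at most $P$ times, each time by at most $2r\sqrt J=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ader}}
\begin{proof}
We follow \citet{ader} and keep track of the rounding. For $i=1,\dots,\lceil\log_2T\rceil+1$, expert $i$ has step size $\eta_i=2^i/\sqrt T$, a point $w_t^i$ in the net of $U$, and a score $L_t^i$ with $L_1^i=0$. The algorithm plays the average $w_t$ of the points $w_t^i$ with weights proportional to $2^{-i}\exp(-L_t^i/\sqrt T)$. It then takes a subgradient $\gamma_t$ of the loss at $w_t$ with $\norm{\gamma_t}\le1$. The score $L_t^i$ is increased by the multiple of $1/T$ nearest to $\ip{\gamma_t}{w_t^i}\in[-1,1]$. The point $w_{t+1}^i$ is the rounding of the projection $\widetilde w_{t+1}^i$ of $w_t^i-\eta_i\gamma_t$ onto $U$. Each expert takes $O(d\log(2T))$ bits.

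The standard bound for exponential weights, plus at most $1$ for rounding the scores, gives
\[
\sum_t\ip{\gamma_t}{w_t-w_t^i}\le\Bigl(i\ln2+\frac12\Bigr)\sqrt T+1.
\]
Since projection is nonexpansive and $U$ has diameter at most $2$,
\begin{align*}
2\eta_i\ip{\gamma_t}{w_t^i-u_t}&\le\norm{w_t^i-u_t}^2-\norm{\widetilde w_{t+1}^i-u_t}^2+\eta_i^2,\\
\norm{w_{t+1}^i-u_{t+1}}^2&\le\norm{\widetilde w_{t+1}^i-u_t}^2+4\bigl(1/T+\norm{u_{t+1}-u_t}\bigr).
\end{align*}
Summing gives $\sum_t\ip{\gamma_t}{w_t^i-u_t}\le(4+2P)/\eta_i+\eta_iT/2$. As $P\le2T$, some expert has $\sqrt{1+P}\le2^i\le2\sqrt{1+P}$. For this expert both sums are $O(\sqrt{(1+P)T})$. By convexity, their total bounds the dynamic regret.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:integration}}
\begin{proof}
Suppose that $q_t>0$. The Lipschitz condition gives
\begin{equation}\label{eq:nu}
|\nu_t|\le\norm{x_t-\overline x_t}+\norm{y_t-\overline y_t}\le4\lambda_t\le4\min\{q_t,1\}.
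\end{equation}
Hence $q_t/2\le q_{t+1}\le q_t+1/2+1/T$. By induction, $q_t$ is always a multiple of $1/T$ in $(0,T+2]$. Together with Lemma~\ref{lem:ader}, this proves the memory bound.

The update gives $\nu_t\le8(q_t-q_{t+1}+1/T)$, so $\sum_t\nu_t\le16$. Moreover,
\[
f_t(x_t,v_t)-f_t(u_t,y_t)
=\bigl(f_t(x_t,v_t)-f_t(x_t,\overline y_t)\bigr)+\nu_t+\bigl(f_t(\overline x_t,y_t)-f_t(u_t,y_t)\bigr).
\]
The outer terms sum to the dynamic regrets of the two learners. Lemma~\ref{lem:ader} now gives the D-DGap bound.

For $|a|\le1/2$ we have $\ln(1+a)\ge\min\{a/2,2a\}$, and the right-hand side is increasing on $\R$. Take $a=-\nu_t/(8q_t)$. Then $|a|\le1/2$ by \eqref{eq:nu}, and $a\ge(\gap_{f_t}(z_t)-\tau_t)/8$ by \eqref{eq:error}. Since the gap and $\tau_t$ are nonnegative,
\[
\ln\frac{q_{t+1}}{q_t}\ge\ln(1+a)\ge\frac{\gap_{f_t}(z_t)}{16}-\frac{\tau_t}4.
\]
The left-hand side sums to at most $\ln(T+2)$, which gives the bound on $\Gap_T$.
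\end{proof}

\subsection{Proof of Lemma~\ref{lem:proposals}}
\begin{proof}
We drop the index $t$. Since $q=\lambda/(1-\lambda)$, condition \eqref{eq:error} is equivalent to $(1-\lambda)\nu+\lambda\gap_f(z)\le\lambda\tau$.

(a) This follows from \eqref{eq:nu} and $\gap_f\le2$.

(b) The function $H$ is continuous and convex-concave, so it has a saddle point. It is $\lambda$-Lipschitz in each variable, so the rounded saddle point satisfies $H(\widehat x,v)-H(u,\widehat y)\le2\lambda/T$ for all $(u,v)$. Let $F$ be defined like $H$ with $f$ in place of $h$. Then $|F-H|\le2\lambda\rho(f,h)$. Convexity in $x$ and concavity in $y$ give
\begin{align*}
(1-\lambda)f(x,\overline y)+\lambda f(x,v)&\le(1-\lambda)^2f(\overline x,\overline y)+F(\widehat x,v),\\
(1-\lambda)f(\overline x,y)+\lambda f(u,y)&\ge(1-\lambda)^2f(\overline x,\overline y)+F(u,\widehat y).
\end{align*}
Subtracting and maximizing over $(u,v)$ yields $(1-\lambda)\nu+\lambda\gap_f(z)\le\lambda\,(4\rho(f,h)+2/T)$.

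(c) For separable $f$ we have $\nu=\gap_f(z)-\gap_f(\overline z)$. The function $\gap_f$ is convex, so
\[
(1-\lambda)\nu+\lambda\gap_f(z)=\gap_f(z)-(1-\lambda)\gap_f(\overline z)\le\lambda\gap_f(\widehat z).
\]
Finally, $\gap_f(\widehat z)\le\gap_h(\widehat z)+2\rho(f,h)\le2/T+2\rho(f,h)$.
\end{proof}

\end{document}
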